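# Releasing Synthetic Data for Numerical Queries: Tight Bounds on Instance-Specific Error

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qiu, Dong, Yi, Wu, and Li privately answer numerical queries on $n$ tuples with error $\tilde O(\sqrt n)$ times the largest contribution of a tuple to the query. Their mechanism truncates each query separately. We ask what factor is possible when all queries must be evaluated, unmodified, on one released dataset with nonnegative weights. For sums over orthants of a sufficiently large grid in fixed dimension $d\ge2$, the optimal factor is $\tilde\Theta(n^{1-1/(d-1)})$, although the answers alone can be released with factor $\tilde O(1)$. The same tight bound holds for halfspaces when $d\ge3$. Thus $\sqrt n$ improves to a polylogarithm for planar orthants, is optimal in three dimensions, and is unattainable in four or more. We also determine the optimal worst-case factor for arbitrary nonnegative integer-valued queries. The bounds are for $(\varepsilon,\delta)$-differential privacy with constant $\varepsilon\le1$ and inverse-polynomial $\delta\le1/(10n)$.

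**KEYWORDS:** Differential privacy; numerical queries; synthetic data; lower bounds

## 1 INTRODUCTION

Consider a private dataset $D\in\mathcal X^n$ and a public set $Q$ of numerical queries. A query is a function $w:\mathcal X\to[\Delta]=\{0,\dots,\Delta\}$ with answer $w(D)=\sum_{t\in D}w(t)$. We want to publish a differentially private (DP) dataset $\tilde D$ on which every query has nearly the right answer.

Qiu et al. [15] measure the error against $\Delta_w(D)=\max_{t\in D}w(t)$, which is often far below $\Delta$. They also allow a floor $b$ on this scale. Accordingly, for $b\in[0,1]$, put $\Delta^b_w(D)=\max\{b,\Delta_w(D)\}$. We seek the smallest *ratio* $\rho$ for which one can guarantee

$$|w(\tilde D)-w(D)|\le\rho\cdot\Delta^b_w(D)\qquad\text{for all }w\in Q.\tag{1}$$

The basic case is $b=0$, where we read $\Delta/b$ as $\infty$.

*Example 1.1.* Suppose each person has a vector $y\in\{0,\dots,u\}^d$ of attributes, such as age and years of schooling, and an income $g\in[\Delta]$. An analyst may ask for the total income of the people in:

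1. an *interval* $a\le y\le a'$, when $d=1$;
2. an *orthant* $y_1\ge a_1,\dots,y_d\ge a_d$;
3. a *halfspace* $\langle a,y\rangle\ge a_0$.

All three classes are decomposable in the sense of [15]. □

**Answers versus datasets.** The mechanisms of [15] attain ratio $\tilde O(\sqrt n)$ for arbitrary queries and $\tilde O(1)$ for intervals and orthants. However, they evaluate a truncated version of $w$, with a threshold chosen for that query. An analyst who runs $w$ itself on the released data does not receive this guarantee.

When the error tolerance is public, the distinction hardly matters. One fits a dataset to the noisy answers, as in [3], and loses at most a factor of two because $D$ is itself a candidate. In (1) the tolerances are private, and this argument fails.

**Earlier work.** The closest lower bound is due to Abowd et al. [1]. They show that releasing a nonnegative dataset forces a trade-off between the accuracy of disjoint counts and that of their total. Our bound for intervals uses the same configuration. Orthants and halfspaces need a different one, since they cannot partition the universe into many pieces.

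The closest upper bound is the PREM mechanism of Ghazi et al. [11], which releases synthetic data with relative error. Applied directly to the level sets of numerical queries, it gives ratio $\tilde O(\sqrt{n\Delta/b})$ when $\Delta/b\le n$, and no finite ratio when $b=0$.

Halfspace counting with uniform error is studied in [14]. With $b=0$, condition (1) also confines the released points to the convex hull of the real ones. Privately finding one such point is the subject of [5, 13]. Here we need enough of them to reproduce every halfspace count.

**The new bounds.** Table 1 summarizes the results. For orthants in three or more dimensions and $b=0$, requiring a dataset raises the ratio from polylogarithmic to polynomial. A positive floor helps only gradually: the ratio grows linearly in $\Delta/b$ until it saturates.

| Queries | Answers only | One dataset |
|---|---|---|
| Arbitrary (worst case) | $\tilde\Theta(\sqrt N)$ | $\tilde\Theta(\sqrt N+\min\{N,\Delta/b\})$ |
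| Intervals | $\tilde O(1)$ | $\tilde\Theta(\min\{n,\Delta/b\})$ |
| Orthants, $d\ge2$ | $\tilde O(1)$ | $\tilde\Theta(\min\{n^{1-1/(d-1)},\Delta/b\})$ |
| Halfspaces, $d\ge3$, $\Delta/b\ge\sqrt n$ | $\tilde O(\sqrt n)$ | $\tilde\Theta(\min\{n^{1-1/(d-1)},\Delta/b\})$ |

**Table 1:** Ratios for constant $d$ and $\varepsilon\le1$, $0<\delta\le1/(10n)$, and $u\ge2n^2$. Here $N=\min\{n,|Q|\}$.

*Example 1.2.* Let $b=0$, and place about $n$ people of unit income at distinct grid points of the plane $y_1+y_2+y_3=m$, where $m\approx\sqrt n$. Every grid point on or above the plane lies in an orthant holding at most one person. A private mechanism cannot safely put weight there, so $\tilde D$ must lie below the plane. The sum of $y_1+y_2+y_3-(m-1)$ is then about $n$ on $D$ and at most zero on $\tilde D$. This sum combines only $O(m)$ orthant queries, so one of them has error $\Omega(\sqrt n)$. □

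Our contributions are as follows.

1. For any query set, we identify a non-private quantity, its *erosion*, that accounts for the cost of releasing a dataset, up to polylogarithmic factors and a change of privacy and failure parameters (Theorem 3.3).
2. We determine the optimal worst-case ratio for arbitrary queries (Theorem 3.5).
3. We prove the lower bounds for orthants and halfspaces in Table 1 and give mechanisms matching them (Theorem 4.1).
4. We deduce the optimal halfspace error of private data that must stay inside the convex hull of the input, for fixed $d\ge3$ (Corollary 5.1).

## 2 PRELIMINARIES

Neighboring datasets differ in one position. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$.

Throughout, $\varepsilon\in(0,1]$ and $d$ are constants. The notation $\tilde O$ hides factors polylogarithmic in $n$, $|\mathcal X|$, $|Q|$, $\Delta$, $1/\delta$, and the inverse failure probability. The universe is finite and contains a null tuple $\bot$ on which every query is zero. To *delete* a tuple is to replace it by $\bot$.

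**Definition 2.1.** An *answering mechanism* outputs numbers $(a_w)_{w\in Q}$. It has ratio $\rho$ and failure probability $\beta$ if, for every $D$, with probability at least $1-\beta$ we have $|a_w-w(D)|\le\rho\Delta^b_w(D)$ for all $w\in Q$. A *synthesizer* outputs weights $\tilde D:\mathcal X\to\mathbb R_{\ge0}$, and its answers are $a_w=w(\tilde D)=\sum_t\tilde D(t)w(t)$. Unless stated otherwise, $\beta=0.1$.

For a family $\mathcal F$ of subsets of a finite set $Y$, the *range sums* are the queries $w_R(y,g)=g\cdot\mathbf 1[y\in R]$, $R\in\mathcal F$, on $\mathcal X=Y\times[\Delta]$. Any tuple with $g=0$ serves as $\bot$.

**Lemma 2.2 (Group Privacy [9]).** *Let $\lambda\ge1$ be an integer, $\gamma=16^{-\lambda}$, and $\mathcal M$ an $(\varepsilon,\gamma)$-DP mechanism. If $D,D'$ differ in at most $\lambda$ positions and $\Pr[\mathcal M(D')\in O]\le\gamma$, then*
$$\Pr[\mathcal M(D)\in O]\le(\lambda+1)e^\lambda\gamma\le2^{-\lambda}.$$

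**Lemma 2.3 (PREM [11], with relative error $1/4$).** *For any family $C$ of counting queries and $\delta,\beta\in(0,1)$, there is an $(\varepsilon,\delta)$-DP mechanism whose estimates $\tilde c$ satisfy, with probability at least $1-\beta$,*
$$\tfrac34c(D)-\alpha_0\le\tilde c\le\tfrac54c(D)+\alpha_0\qquad\text{for all }c\in C,$$
*where $\alpha_0$ is polylogarithmic in $n,|\mathcal X|,|C|,1/\delta,1/\beta$.*

Write $c_{w,j}(D)$ for the number of tuples of $D$ with $w(t)>j$.

**Lemma 2.4 (Answering Mechanisms [15]).** *For $\delta,\beta>0$, there are $(\varepsilon,\delta)$-DP answering mechanisms with failure probability $\beta$ and ratio $\tilde O(\sqrt{\min\{n,|Q|\}})$ for arbitrary $Q$, and ratio $\tilde O(1)$ for interval and orthant sums.*

We recall why. If all $c_{w,j}$ are estimated within $\alpha$, then $\sum_{j<\Delta}\max\{0,\tilde c_{w,j}-\alpha\}$ is within $2\alpha\Delta_w(D)$ of $w(D)$. Private multiplicative weights [12] gives $\alpha=\tilde O(\sqrt n)$. One dyadic tree [6] per query, with advanced composition, gives $\alpha=\tilde O(\sqrt{|Q|})$. For intervals and orthants, the $c_{w,j}$ are orthogonal range counts on the grid $\mathcal X$, so dyadic boxes give $\alpha=\tilde O(1)$.

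We also need two facts from geometry.

**Lemma 2.5 (Doignon [8]).** *If every $2^d$ or fewer members of a finite family of convex sets in $\mathbb R^d$ share a point of $\mathbb Z^d$, then all members do.*

**Lemma 2.6 (Zone Theorem [2]).** *In an arrangement of $s\ge2$ hyperplanes in $\mathbb R^d$, the boundary of a convex set meets $O(s^{d-1}\log s)$ cells.*

## 3 ARBITRARY NUMERICAL QUERIES

A private mechanism must behave almost as though the few largest contributions to a query were absent. Different queries have different largest contributors, yet one dataset must serve them all. We first show that this conflict is the only additional obstacle to releasing a dataset, and then determine its worst case.

### 3.1 Thresholds and Erosion

We find truncation thresholds as in [15]. Using PREM for this step leaves only polylogarithmically many tuples above each threshold.

**Lemma 3.1.** *For $\delta\in(0,1)$, there are a positive integer $\kappa=\tilde O(1)$ and an $(\varepsilon,\delta)$-DP mechanism returning thresholds $\tau_w$ with the following property. With probability at least $1-\delta$, for every $w\in Q$, we have $b\le\tau_w\le\Delta^b_w(D)$, and at most $\kappa$ tuples of $D$ have $w(t)>\tau_w$.*

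*Proof.* Apply Lemma 2.3 with $\beta=\delta$ to all $c_{w,j}$, $j\in[\Delta]$. Let $j_w$ be the least $j$ with $\tilde c_{w,j}\le\alpha_0$, or $\Delta$ if there is none. Put $\tau_w=\max\{b,j_w\}$. When the estimates are accurate, $j=\Delta_w(D)$ qualifies, so $j_w\le\Delta_w(D)$. Moreover, $\frac34c_{w,j_w}(D)\le2\alpha_0$. Take $\kappa=\lceil3\alpha_0\rceil$. □

Let $D^{w,k}$ be the result of deleting from $D$ its $k$ tuples of largest $w$-value, or all tuples if $k\ge n$.

**Definition 3.2.** The *erosion* $E_k$ of $Q$ is the least $E\ge0$ such that every $D\in\mathcal X^n$ admits weights $\nu:\mathcal X\to\mathbb R_{\ge0}$ with
$$|w(\nu)-w(D^{w,k})|\le E\cdot\Delta^b_w(D^{w,k})\qquad\text{for all }w\in Q.$$

Three choices of $\nu$ are always available: the empty dataset, $D$ itself, and the tuples that survive in every $D^{w,k}$. They give, respectively, the three terms of

$$E_k\le\min\{n,\ k\Delta/b,\ k|Q|\}.\tag{2}$$

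### 3.2 From Answers to a Dataset

**Theorem 3.3.** *Let $0<\delta\le0.01$, let $\kappa$ be as in Lemma 3.1, and put $\lambda=\lceil\log_2(\kappa|Q|/\delta)\rceil$ and $\gamma=16^{-\lambda}$.*

1. *Suppose $Q$ has an $(\varepsilon,\gamma)$-DP answering mechanism $\mathcal M$ with ratio $A$ and failure probability $\gamma$. Then it has a $(2\varepsilon,2\delta)$-DP synthesizer with failure probability $3\delta$ and ratio*
$$\kappa(2A+E_\lambda+\lambda+1)=\tilde O(A+E_\lambda+1).$$
2. *Every $(\varepsilon,\gamma)$-DP synthesizer with failure probability $\gamma$ has ratio at least $E_\lambda$.*

Algorithm 1 gives the synthesizer. It splits the data at random so that each part has few enough large tuples for group privacy to apply.

**Algorithm 1: Fitting a Dataset to Private Answers**

```
Input:  queries Q, dataset D, answering mechanism M
1  Compute thresholds τ_w by Lemma 3.1.
2  Assign each position of D independently to one of κ parts,
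   uniformly at random. Let D_i be D with all tuples outside
   part i deleted.
3  Run M once on each D_i. Let a_w be the sum of the κ answers to w.
4  Minimize r ≥ 0 over weights ν ≥ 0 subject to
       |w(ν) − a_w| ≤ r·τ_w   for all w in Q.
5  Output ν, or the empty dataset if the program is infeasible.
```

*Proof.* (1) Line 1 is $(\varepsilon,\delta)$-DP. Changing a tuple affects only one part, so lines 2–3 are $(\varepsilon,\gamma)$-DP. Since $\gamma\le\delta$, the privacy claim follows by composition and post-processing.

Condition on thresholds satisfying Lemma 3.1. For fixed $w$ and $i$, the probability that $D_i$ has more than $\lambda$ tuples above $\tau_w$ is at most
$$\binom{\kappa}{\lambda+1}\kappa^{-(\lambda+1)}\le2^{-\lambda}.$$
Except with probability $\kappa|Q|2^{-\lambda}\le\delta$, this happens for no pair $(w,i)$. Fix such a partition.

Let $D'_{i,w}$ be $D_i$ with its tuples above $\tau_w$ deleted. On input $D'_{i,w}$, the answer of $\mathcal M$ to $w$ is within $A\tau_w$ of $w(D'_{i,w})$, except with probability $\gamma$. By Lemma 2.2, its answer on input $D_i$ lies in the same interval, except with probability $2^{-\lambda}$. Put $v_w=\sum_iw(D'_{i,w})$. A union bound shows that, except with probability $\delta$, all $w$ satisfy

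$$|a_w-v_w|\le\kappa A\tau_w,\qquad|v_w-w(D)|\le\kappa\Delta_w(D).\tag{3}$$

Let $\nu_i$ be the weights given by Definition 3.2 for $D_i$ and $k=\lambda$. Every value in $D_i^{w,\lambda}$ is at most $\tau_w$, and $|w(D_i^{w,\lambda})-w(D'_{i,w})|\le\lambda\tau_w$. Hence
$$\Big|w\Big(\sum_i\nu_i\Big)-v_w\Big|\le\kappa(E_\lambda+\lambda)\tau_w.$$
The program in line 4 is therefore feasible with $r\le\kappa(A+E_\lambda+\lambda)$. Combining its constraints with (3) and $\tau_w\le\Delta^b_w(D)$ gives the stated ratio.

(2) Run a synthesizer of ratio $\rho$ on $D$. By Lemma 2.2, for each $w$, its output violates
$$|w(\tilde D)-w(D^{w,\lambda})|\le\rho\,\Delta^b_w(D^{w,\lambda})$$
with probability at most $2^{-\lambda}$. Since $|Q|2^{-\lambda}<1$, some output satisfies all these inequalities. As $D$ was arbitrary, $E_\lambda\le\rho$. □

Below we apply part (1) with $\varepsilon/2$ and $\min\{\delta/2,0.01\}$, obtaining an $(\varepsilon,\delta)$-DP synthesizer. Since $\log(1/\gamma)=\tilde O(1)$, Lemma 2.4 supplies $\mathcal M$ at its stated ratios.

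### 3.3 A Lower Bound from Isolated Points

Part (2) of Theorem 3.3 requires a very small failure probability. The next lemma works with failure probability $0.1$.

**Lemma 3.4.** *Let $S\subseteq Y$ with $1\le|S|\le n$. Suppose each $p\in S$ has a range $R_p\in\mathcal F$ with $R_p\cap S=\{p\}$. Suppose also that $\psi=\sum_{R\in\mathcal F}c_R\mathbf 1_R$ satisfies*
$$\sum_R|c_R|\le M,\qquad\psi=1\text{ on }S,\qquad\psi\le\sum_{p\in S}\mathbf 1_{R_p}\text{ on }Y.$$
*If $0\le\delta\le1/(10n)$, then every $(\varepsilon,\delta)$-DP synthesizer for the range sums has ratio*
$$\rho\ge\tfrac14\min\{|S|/M,\ \Delta/b\}.$$

*Proof.* Choose $P\subseteq S$ uniformly at random. The dataset $D$ has a position for each $p\in S$, holding $(p,\Delta)$ if $p\in P$ and $\bot$ otherwise. Its remaining positions hold $\bot$.

Fix an order on $S$. Let $p^*$ be the first $p$ with $w_{R_p}(\tilde D)>\rho b$, if there is one. If $p^*\in S\setminus P$, the mechanism has failed, because $R_{p^*}$ contains no tuple of positive value. Thus $\Pr[p^*\in S\setminus P]\le0.1$. Privacy gives, for each $p$,
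$$\Pr[p^*=p,\ p\in P]\le e\cdot\Pr[p^*=p,\ p\notin P]+\delta/2.$$
Summing over $p$ yields $\Pr[p^*\in P]\le0.1e+0.05<0.33$.

We also have $\Pr[|P|\ge|S|/2]\ge0.5$. Hence, with probability at least $0.5-0.1-0.33>0$, the mechanism succeeds, $|P|\ge|S|/2$, and $p^*$ does not exist. On this event,
$$|S|\rho b\ \ge\ \sum_{p\in S}w_{R_p}(\tilde D)\ \ge\ \sum_Rc_Rw_R(\tilde D)\ \ge\ \Delta|S|/2-M\rho\Delta.$$
The middle inequality uses the pointwise bound on $\psi$ and the nonnegativity of $\tilde D$. The last uses accuracy and $\psi=1$ on $S$. Thus $\rho\,(b/\Delta+M/|S|)\ge1/2$. □

**Theorem 3.5.** *Let $N=\min\{n,q\}\ge2$ and $0<\delta\le1/(10n)$. Every set of at most $q$ numerical queries has an $(\varepsilon,\delta)$-DP synthesizer with ratio $\tilde O(\sqrt N+\min\{N,\Delta/b\})$. Some such set requires ratio $\Omega(\sqrt N+\min\{N,\Delta/b\})$. For interval sums with $u\ge n$, the optimal ratio is $\tilde\Theta(\min\{n,\Delta/b\})$.*

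*Proof.* Both upper bounds follow from Theorem 3.3, Lemma 2.4, and (2).

For the lower bounds, partition $Y$ into $N-1$ intervals, choose a point of $S$ in each, and take $\psi=\mathbf 1_Y$. This uses $N$ queries, and Lemma 3.4 gives $\Omega(\min\{N,\Delta/b\})$. Taking $N=n$ proves the claim for intervals. The term $\Omega(\sqrt N)$ is necessary even for answering $N$ counting queries, by the reconstruction attack of Dwork and Yekhanin [10]. Choose whichever query set gives the larger bound. □

## 4 ORTHANTS AND HALFSPACES

Let $Y=\{0,\dots,u\}^d$, and let $\mathcal F$ consist of the intersections of $Y$ with all orthants $\{y\ge a\}$, or with all halfspaces. In these classes a mechanism can move an exposed point inward, to a place covered by many people. We determine the cost of doing so.

**Theorem 4.1.** *Let $d\ge2$ and $B=\min\{n^{1-1/(d-1)},\Delta/b\}$.*

1. *If $n\ge d$, $u\ge2n^2$, and $0\le\delta\le1/(10n)$, then every $(\varepsilon,\delta)$-DP synthesizer for orthant sums or halfspace sums has ratio $\Omega(B)$.*
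2. *For every $u\ge1$ and $\delta>0$, there are $(\varepsilon,\delta)$-DP synthesizers with ratio $\tilde O(B)$ for orthant sums and $\tilde O(\sqrt n+B)$ for halfspace sums.*

### 4.1 The Lower Bound

We construct $S$ and $\psi$ for Lemma 3.4. Let $m\ge1$ be the largest integer with $\binom{m+d-1}{d-1}\le n$, and put
$$S_0=\{p\in\mathbb Z_{\ge0}^d:\ p_1+\dots+p_d=m\}.$$
Then $m\le n$, $m=\Theta(n^{1/(d-1)})$, and $\Omega(n)\le|S_0|\le n$.

**Lemma 4.2.** *For every $z\in\{0,\dots,m\}^d$, at least $\sum_iz_i-(m-1)$ points $p\in S_0$ satisfy $p\le z$ coordinatewise.*

*Proof.* We may assume $\sum_iz_i\ge m$. Walk from $0$ to $z$, raising one coordinate by one at each step. Consider a step that raises coordinate $i$ and reaches a point $z'$ of coordinate sum at least $m$. Since $z'_i\le m$, we can lower the other coordinates to obtain $p\in S_0$ with $p\le z'$ and $p_i=z'_i$. This $p$ is below no earlier point of the walk. The $\sum_iz_i-m+1$ such steps therefore give distinct points. □

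**Isolating the points.** We bend $S_0$ into convex position. Let $\phi(j)=j(3m-j)$, applied to vectors coordinatewise. On $[0,m]$ we have $\phi'>0$ and $0\le\phi\le2m^2$, so $S=\phi(S_0)$ lies in $Y$. For $p\in S_0$, define
$$O_p=\{y:y\ge\phi(p)\},\qquad H_p=\Big\{y:\sum_i\frac{y_i-\phi(p_i)}{\phi'(p_i)}\ge0\Big\}.$$
Clearly $\phi(p)\in O_p\subseteq H_p$. For $q\in S_0\setminus\{p\}$,
$$\sum_i\frac{\phi(q_i)-\phi(p_i)}{\phi'(p_i)}=\sum_i(q_i-p_i)-\sum_i\frac{(q_i-p_i)^2}{\phi'(p_i)}<0,$$
because the first sum on the right is zero. Thus both $O_p$ and $H_p$ isolate $\phi(p)$ in $S$.

**The function $\psi$.** For $y\in Y$, let
$$z_i(y)=\sum_{j=1}^m\mathbf 1[y_i\ge\phi(j)],\qquad\psi(y)=\sum_{i=1}^dz_i(y)-(m-1).$$
The sets $\{y_i\ge\phi(j)\}$ and $Y$ belong to both range families. Hence $\psi$ is a combination of ranges with $M\le(d+1)m$. It equals $1$ on $S$.

Finally, $p\le z(y)$ holds exactly when $y\in O_p$. Lemma 4.2 therefore gives
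$$\psi\le\sum_{p\in S_0}\mathbf 1_{O_p}\le\sum_{p\in S_0}\mathbf 1_{H_p}.$$
Lemma 3.4 applies to both families with $|S|/M=\Omega(n^{1-1/(d-1)})$. This proves Theorem 4.1(1). □

### 4.2 The Upper Bound

By Theorem 3.3, it suffices to bound the erosion. For a multiset $P$ of grid points, define its *$k$-core* by
$$K=\{y\in Y:\ \text{every }R\in\mathcal F\text{ containing }y\text{ has }|P\cap R|>k\}.$$
Points are counted with multiplicity. The core may contain no point of $P$, but it always supports a good approximation of $P$.

**Lemma 4.3.** *For $d\ge2$, $k\ge1$, and $|P|\le n$, there are weights $\nu:K\to\mathbb R_{\ge0}$ such that*
$$\big|\nu(R)-|P\cap R|\big|\le\tilde O\big(k^{1/(d-1)}n^{1-1/(d-1)}\big)\qquad\text{for all }R\in\mathcal F.$$

The proof bounds the dual linear program. It uses random sampling of ranges as in Clarkson [7], and the Helly argument for integer centerpoints, for which see Basu and Oertel [4].

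*Proof.* If $k>n$, take $\nu=0$. Otherwise, linear programming duality shows that the least possible error equals the maximum of $\sum_{p\in P}\psi(p)$ over
$$\psi=\sum_Rc_R\mathbf 1_R,\qquad\sum_R|c_R|\le1,\qquad\psi\le0\text{ on }K.$$
If this maximum is zero, we are done. Otherwise fix a maximizer, which has $\sum_R|c_R|=1$. For $\eta>0$, let $T_\eta$ be the multiset of points $p\in P$ with $\psi(p)\ge\eta$. We claim that

$$|T_\eta|\le\tilde O(k\,\eta^{-(d-1)})\qquad\text{for }1/n\le\eta\le1.\tag{4}$$

*Step 1: cells on which $\psi$ varies little.* Draw $s=\lceil(2\ln|Y|+1)/\eta\rceil$ ranges independently with probabilities $|c_R|$. If $|\psi(y)-\psi(y')|\ge\eta$, each draw contains exactly one of $y,y'$ with probability at least $\eta$. Since $|Y|^2e^{-\eta s}<1$, some sample separates every such pair of grid points. Fix that sample.

Represent each sampled halfspace by a bounding hyperplane, chosen in general position and missing the grid. Represent each sampled orthant by $d$ axis-parallel hyperplanes at half-integer coordinates. In either arrangement, the values of $\psi$ at grid points of one cell differ by less than $\eta$. Consequently, a cell that meets $T_\eta$ contains no point of $K$.

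*Step 2: such a cell holds at most $2^dk$ points of $P$.* Let $P'$ be the points of $P$ in a cell, and suppose $|P'|>2^dk$. We find a point of $K$ in that cell.

For orthants, the cell is a box and contains the coordinatewise minimum $y$ of $P'$. Every orthant containing $y$ contains all of $P'$, so $y\in K$.

For halfspaces, consider the convex hulls of all multisets obtained by removing at most $k$ points from $P'$. Any $2^d$ of them share a point of $P'$. By Lemma 2.5, all of them share an integer point $y$. It lies in the convex hull of $P'$, hence in $Y$ and in the cell. If a halfspace containing $y$ held at most $k$ points of $P'$, then $y$ would lie in the convex hull of points outside that halfspace, which is impossible. So $y\in K$.

*Step 3: an isolated subset.* Each $p\in T_\eta$ lies outside $K$, so some range $R_p$ contains $p$ and at most $k$ points of $P$. Form a graph on $T_\eta$ by joining each $p$ to all other elements that lie in $R_p$ or in the cell of $p$. By Step 2, its average degree is at most $2(2^d+1)k$. By Turán's theorem, it has an independent set $I$ of size $\Omega(|T_\eta|/k)$. The points of $I$ lie in distinct cells, and $R_p\cap I=\{p\}$ for every $p\in I$.

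*Step 4: counting its cells.* For halfspaces, every point of $I$ lies on the boundary of the convex hull of $I$. Lemma 2.6 gives $|I|=O(s^{d-1}\log s)$.

For orthants, no point of $I$ dominates another. Index each cell by a vector in $\{0,\dots,s\}^d$ that counts the hyperplanes below it in each coordinate. These vectors split into at most $d(s+1)^{d-1}$ diagonals in direction $(1,\dots,1)$. Each diagonal holds at most one point of $I$.

In both cases $|I|=\tilde O(\eta^{-(d-1)})$, which proves (4). Now put $\eta_0=(k/n)^{1/(d-1)}\in[1/n,1]$. Since $\psi\le1$,
$$\sum_{p\in P}\psi(p)\le\int_0^1|T_\eta|\,d\eta\le n\eta_0+\tilde O\big(k\,\eta_0^{-(d-2)}\big)\int_{\eta_0}^1\frac{d\eta}{\eta}=\tilde O(n\eta_0).\qquad\square$$

**From counts to sums.** Let $e_k$ denote the bound in Lemma 4.3. We show that

$$E_k\le2(e_k+k).\tag{5}$$

Decompose the values into bits, as in [15]. Let $P_i$ be the multiset of locations $y$ of the tuples $(y,g)\in D$ whose value $g$ has bit $i$ set. Apply Lemma 4.3 to each $P_i$ to obtain $\nu_i$, and define $\nu(y,2^i)=\nu_i(y)$.

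Fix $w=w_R$ and put $\theta=\Delta_w(D^{w,k})$. If $2^i>\theta$, then $R$ contains at most $k$ points of $P_i$. It therefore misses the $k$-core of $P_i$, and $\nu_i(R)=0$. It follows that $w(\nu)$ is within $2\theta e_k$ of
$$v=\sum_{i:\,2^i\le\theta}2^i\,|P_i\cap R|.$$
Each tuple surviving in $D^{w,k}$ contributes exactly its $w$-value to $v$. Each deleted tuple contributes between $0$ and $2\theta$. Thus $|v-w(D^{w,k})|\le2k\theta$, which proves (5).

Taking $k=\lambda=\tilde O(1)$ in (2) and (5) gives $E_\lambda=\tilde O(B)$. Theorem 3.3 and Lemma 2.4 now prove Theorem 4.1(2). □

## 5 STAYING INSIDE THE CONVEX HULL

The halfspace result has a purely geometric form. Here the input is a multiset $P$ of at most $n$ grid points, padded with null tuples.

**Corollary 5.1.** *Let $d\ge3$, $n\ge d$, $u\ge2n^2$, and $0<\delta\le1/(10n)$. Consider $(\varepsilon,\delta)$-DP mechanisms that, with probability at least $0.9$, output nonnegatively weighted grid points inside the convex hull of $P$ and preserve every halfspace count within $\rho$. The smallest achievable $\rho$ is $\tilde\Theta(n^{1-1/(d-1)})$.*

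*Proof.* Take $\Delta=1$ and $b=0$. Condition (1) says that every halfspace has error at most $\rho$, and that every halfspace missing $P$ receives weight zero. The latter holds exactly when all weight lies in the convex hull of $P$. Apply Theorem 4.1. □

Without the hull requirement, error $\tilde O(\sqrt n)$ is achievable [12]. The requirement therefore has a polynomial cost in every fixed dimension $d\ge4$.

The release in Corollary 5.1 also serves all queries $w(y)=f(\langle a,y\rangle)$ with $f$ nonnegative and nondecreasing, such as exponentials and excesses over a threshold. Each set $\{w>\tau\}$ is a halfspace of the grid, and it receives no weight once $\tau\ge\max_{y\in P}w(y)$. Integrating over $\tau\ge0$ bounds the error by $\rho\cdot\max_{y\in P}w(y)$.

**Remark.** Our upper bounds require $\delta>0$, and we have not optimized their dependence on $\varepsilon$ or their logarithmic factors. For halfspaces with $d=2$ or $\Delta/b<\sqrt n$, the two parts of Theorem 4.1 differ by the term $\sqrt n$. That term comes only from the answering mechanism, so any better one can be substituted through Theorem 3.3.

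## REFERENCES

[1] J. Abowd, R. Ashmead, R. Cumings-Menon, S. Garfinkel, D. Kifer, P. Leclerc, W. Sexton, A. Simpson, C. Task, and P. Zhuravlev. 2021. An Uncertainty Principle is a Price of Privacy-Preserving Microdata. In *NeurIPS*.

[2] B. Aronov, M. Pellegrini, and M. Sharir. 1993. On the Zone of a Surface in a Hyperplane Arrangement. *Discrete Comput. Geom.* 9.

[3] B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. 2007. Privacy, Accuracy, and Consistency Too: A Holistic Solution to Contingency Table Release. In *PODS*.

[4] A. Basu and T. Oertel. 2017. Centerpoints: A Link between Optimization and Convex Geometry. *SIAM J. Optim.* 27.

[5] A. Beimel, S. Moran, K. Nissim, and U. Stemmer. 2019. Private Center Points and Learning of Halfspaces. In *COLT*.

[6] T.-H. H. Chan, E. Shi, and D. Song. 2011. Private and Continual Release of Statistics. *ACM Trans. Inf. Syst. Secur.* 14.

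[7] K. L. Clarkson. 1987. New Applications of Random Sampling in Computational Geometry. *Discrete Comput. Geom.* 2.

[8] J.-P. Doignon. 1973. Convexity in Cristallographical Lattices. *J. Geom.* 3.

[9] C. Dwork and A. Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Found. Trends Theor. Comput. Sci.* 9.

[10] C. Dwork and S. Yekhanin. 2008. New Efficient Attacks on Statistical Disclosure Control Mechanisms. In *CRYPTO*.

[11] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. 2025. PREM: Privately Answering Statistical Queries with Relative Error. In *COLT*. arXiv:2502.14809.

[12] M. Hardt, K. Ligett, and F. McSherry. 2012. A Simple and Practical Algorithm for Differentially Private Data Release. In *NeurIPS*.

[13] H. Kaplan, M. Sharir, and U. Stemmer. 2020. How to Find a Point in the Convex Hull Privately. In *SoCG*.

[14] S. Muthukrishnan and A. Nikolov. 2012. Optimal Private Halfspace Counting via Discrepancy. In *STOC*.

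[15] Y. Qiu, W. Dong, K. Yi, B. Wu, and F. Li. 2022. Releasing Private Data for Numerical Queries. In *KDD*.
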